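# Averaging over Meshes in the Nonsmooth Approximate Maximum Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—When an optimal control problem with a nonsmooth cost is discretized by Euler's method, the gradient of the cost at the discrete optimum may violate the approximate maximum principle on every fine mesh. We show that these wrong gradients average out to a correct multiplier. For smooth nonlinear dynamics, a finite control set, a locally Lipschitz cost, and almost every perturbation of the running cost by an affine function of time, their logarithmic means over the number of steps converge to a Pontryagin multiplier. Where the relaxed problem has a unique solution and a unique multiplier, the arithmetic means converge in measure. Examples show that neither the perturbation nor the logarithmic weights can be dropped in general.**

**Keywords.** Optimal control, Euler discretization, approximate maximum principle, logarithmic averaging.

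## I. Introduction

We study the problem

$$(P)\begin{cases}\text{minimize }\varphi(y),\quad y=g(x(1))+\int_0^1\ell(t,x(t),u(t))\,dt\in\mathbb R^d,\\ \dot x(t)=f(t,x(t),u(t)),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in U,\end{cases}$$

and its Euler discretizations

$$(P_N)\begin{cases}\text{minimize }\varphi(y_N),\quad y_N=g(x_N(1))+h\sum_{t\in T_N}\ell(t,x_N(t),u_N(t)),\\ x_N(t+h)=x_N(t)+hf(t,x_N(t),u_N(t)),\quad x_N(0)=x_0,\quad u_N(t)\in U,\end{cases}$$

where $h=1/N$ and $T_N=\{0,h,\dots,1-h\}$. We call $y$ the *criterion vector*. The following assumptions hold throughout:

(a) the set $U$ is finite;

(b) $f$ and $\ell$ are $C^1$ in $(t,x)$, $g$ is $C^1$, and $|f(t,x,u)|\le C(1+|x|)$;

(c) $\varphi$ is locally Lipschitz.

The symbol $\partial\varphi$ denotes Clarke's generalized gradient, which is the usual subdifferential when $\varphi$ is convex.

Limits of discrete solutions are *relaxed processes* $(x,\mu)$. Here $\mu_u(t)\ge0$, $\sum_{u\in U}\mu_u(t)=1$, and $f,\ell$ are replaced by $\sum_u\mu_uf$, $\sum_u\mu_u\ell$. Put

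$$H(t,x,p,\lambda,u)=\langle p,f(t,x,u)\rangle-\langle\lambda,\ell(t,x,u)\rangle .$$

For a relaxed process with criterion vector $\tilde y$, a vector $\lambda\in\partial\varphi(\tilde y)$ is a *multiplier* if the solution of

$$-\dot p=\sum_u\mu_uH_x,\qquad p(1)=-\nabla g(x(1))^*\lambda$$

has the Pontryagin property: for a.e. $t$, every $u$ with $\mu_u(t)>0$ maximizes $H(t,x(t),p(t),\lambda,\cdot)$.

Let $(\bar x_N,\bar u_N)$ be optimal in $(P_N)$, with criterion vector $\bar y_N$. Any $\lambda\in\mathbb R^d$ generates a discrete adjoint trajectory by

$$p_N(t)=p_N(t+h)+hH_x(t,\bar x_N(t),p_N(t+h),\lambda,\bar u_N(t)),\qquad p_N(1)=-\nabla g(\bar x_N(1))^*\lambda .$$

The *approximate maximum condition* requires, for all $t\in T_N$, that

$$H(t,\bar x_N(t),p_N(t+h),\lambda,\bar u_N(t))\ge\max_{v\in U}H(t,\bar x_N(t),p_N(t+h),\lambda,v)-\varepsilon .\tag{1}$$

For smooth $\varphi$ it holds on fine meshes with $\lambda=\nabla\varphi(\bar y_N)$, as proved by Mordukhovich [1]. Mordukhovich and Shvartsman showed in [2] that it can fail for convex $\varphi$ with every $\lambda\in\partial\varphi(\bar y_N)$. They restored it in [3] by moving the subdifferential to the limit point; see also [4].

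Their result assumes that the controls $\bar u_N$ are *proper*. For finite $U$ this means that, for each fixed $q$ and all large $N$, the value of $\bar u_N$ at any $\tau\in T_N$ recurs at $\tau+qh$ or at $\tau-qh$. Without endpoint constraints the result reads as follows.

**Theorem 1. (Nonsmooth Approximate Maximum Principle [3])** *Let $\ell=0$, $g(x)=x$, and let $\varphi$ be convex. Suppose that the optimal controls are proper and $\bar y_N\to\tilde y$. Then for every $\varepsilon>0$ and all large $N$, condition (1) holds with some $\lambda\in\partial\varphi(\tilde y)$.*

This subgradient comes from a separation argument. What an adjoint computation returns is instead $\lambda_N=\nabla\varphi(\bar y_N)$. We ask whether the correct multiplier can be recovered from the incorrect vectors $\lambda_N$.

A variant of the counterexample in [2] suggests an answer. Take

$$\dot x=u\in\{0,1\},\qquad x(0)=0,\qquad y=x(1)-r,\qquad \varphi(y)=\max\{2y,-y\},$$

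with $r\in(0,1)$ irrational. The only multiplier is $0$. We have $\lambda_N=2$ if the fractional part of $Nr$ exceeds $2/3$, and $\lambda_N=-1$ otherwise. Hence (1) fails with $\lambda=\lambda_N$ for all large $N$ and every $\varepsilon<1$. However, the two values occur with frequencies $1/3$ and $2/3$, so their mean is exactly $0$.

We show that this cancellation is typical, even with no convexity and no visible lattice structure. For $a,s\in\mathbb R^d$, replace $\ell$ by

$$\ell+a+(1-2t)s .$$

This adds $a$ to the criterion vector of $(P)$ and $a+s/N$ to that of $(P_N)$. Denote the resulting relaxed and discrete problems by $P(a)$ and $P_N(a,s)$, and let $V(a)$ be the value of $P(a)$. Put $L_M=\sum_{N\le M}1/N$.

**Theorem 2. (Averaged Maximum Principle)** *Assume (a)–(c). For almost every $(a,s)\in\mathbb R^{2d}$ the following hold.*

*(i) For each $N$, the function $\varphi$ is differentiable at the criterion vector $\bar y_N$ of every optimal process of $P_N(a,s)$, and $\lambda_N=\nabla\varphi(\bar y_N)$ is the same for all of them.*

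*(ii) The logarithmic means converge:*

$$\bar\lambda_M:=\frac1{L_M}\sum_{N=1}^M\frac{\lambda_N}{N}\longrightarrow\lambda=\nabla V(a).\tag{2}$$

*The limit is a multiplier of every optimal process of $P(a)$.*

*(iii) If the optimal controls are proper, then for every $\varepsilon>0$ and all large $N$, condition (1) holds with the adjoint trajectory generated by $\bar\lambda_N$.*

Under a uniqueness assumption, ordinary means suffice for convergence in measure.

**Theorem 3. (Arithmetic Means)** *Assume (a)–(c). Let $\Omega\subset\mathbb R^d$ be a bounded measurable set. Suppose that for each $a\in\Omega$ the problem $P(a)$ has exactly one optimal process, and that this process has exactly one multiplier $\lambda(a)$. Then*

$$\frac1M\sum_{N=1}^M\lambda_N(a,s)\longrightarrow\lambda(a)$$

*in measure on $\Omega\times B$, for every ball $B\subset\mathbb R^d$.*

The optimal process here may be singular or chattering. No second-order condition is imposed.

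Theorem 2 identifies multipliers with frequencies. Recall that the *logarithmic density* of $A\subset\mathbb N$ is $\lim_M L_M^{-1}\sum_{N\in A,\,N\le M}1/N$. Superscripts denote coordinates in the next statement.

**Corollary 1.** *For almost every $(a,s)$, with $\lambda$ as in (2):*

*(i) If $\varphi(y)=\max_iy^i$, then the set of $N$ for which $\bar y_N^{\,i}$ is the largest coordinate of $\bar y_N$ has logarithmic density $\lambda^i$.*

*(ii) If $\varphi(y)=y^1+K\sum_{i\ge2}\max\{y^i,0\}$ with $K>0$, then the set of $N$ for which $\bar y_N$ violates the penalized constraint $y^i\le0$ has logarithmic density $\lambda^i/K$.*

In case (i), each $\lambda_N$ is a vertex of the simplex. The sequence $\lambda_N$ therefore diverges whenever $\lambda$ has two nonzero coordinates.

For the following linear Mayer problems, Euler's own error plays the role of $s$, and no running cost needs to be added.

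**Corollary 2.** *Let $f=Ax+f_0(t,u)$ with $A$ invertible, $\ell=0$, and $g(x)=x-\hat x$. For almost every initial state $x_0$ and target $\hat x$, assertions (i)–(iii) of Theorem 2 hold for $(P_N)$ itself and the relaxation of $(P)$, with $\lambda$ equal to minus the gradient of the value with respect to $\hat x$.*

Section IV shows that Theorem 2 can fail at $s=0$ for almost every $a$ in an interval, even with $\varphi(y)=|y|$. It also shows that the logarithmic means in Theorem 2 cannot be replaced by arithmetic ones. We obtain no rate in (2), and we treat endpoint constraints only through penalties.

To our knowledge, averaging over the mesh has not been considered in this theory. The relation between multipliers and derivatives of the value function is classical [5]. Discrete value functions are smoothed by averaging over random *data* in [6] and in stochastic integer programming [7]. The latter rests on Gomory's periodicity theorem [8], of which Lemma 4 below is an asymptotic nonlinear analogue; see [9] for recent work on integer programs. Multipliers also arise as frequencies in subgradient methods [10], where an algorithm links the iterates. In our setting the data are fixed and the problems $(P_N)$ are solved independently of one another.

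Two known techniques enter the proofs: sum-up rounding [11], and the second-moment argument used for almost sure central limit theorems [12].

## II. Proof of Theorem 2

Let $R$ and $R_N$ be the sets of criterion vectors of the unperturbed relaxed and discrete problems. Relaxed controls form a weak* compact set, and trajectories depend continuously on them, so $R$ is compact. The set $R_N$ is finite. Write

$$V(b)=\min_{y\in R}\varphi(y+b),\qquad V_N(b)=\min_{y\in R_N}\varphi(y+b),\qquad e_N=V_N-V .$$

The value of $P_N(a,s)$ is $V_N(a+s/N)$. If $y$ attains $V_N(b)$, then

$$V_N(b+z)\le\varphi(y+b+z)\quad\text{for all }z,\text{ with equality at }z=0,\tag{3}$$

$$V_N(b-\Delta)\le V_N(b)\quad\text{whenever }y+\Delta\in R_N .\tag{4}$$

The same relations hold for $V$ and $R$.

**Lemma 1.** On each bounded set, the functions $V_N$ and $V$ have a common Lipschitz constant, and $|e_N|\le C_0/N$.

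**Proof of Lemma 1.** All trajectories stay in a fixed compact set, which gives the first assertion. For the second it suffices to show that the Hausdorff distance between $R_N$ and $R$ is $O(h)$. By the usual Euler estimate, a discrete control and the corresponding step control have criterion vectors that differ by $O(h)$. It remains to approximate a relaxed process $(x,\mu)$ by a step control $u$.

Following [11], choose $u(t)$ successively for $t\in T_N$ as a maximizer over $v\in U$ of

$$\int_0^{t+h}\mu_v\,d\tau-h\,\#\{\tau\in T_N:\tau<t,\ u(\tau)=v\}.$$

These numbers sum to $h$, so the largest is positive. By induction, the functions $E_v(t)=\int_0^t(\mu_v-1_{\{u=v\}})\,d\tau$ are at least $-h$ at the mesh points. Their sum is zero, so $E_v=O(h)$ uniformly.

For $F=(f,\ell)$, the function $F(\tau,x(\tau),v)$ is Lipschitz in $\tau$. Integration by parts gives $\int_0^t\dot E_v\,F(\tau,x(\tau),v)\,d\tau=O(h)$. Gronwall's inequality completes the proof of Lemma 1.

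We next record the first variation formulas. Along a relaxed process, define the $d\times n$ matrix $\Psi$ by

$$-\dot\Psi=\sum_u\mu_u(\Psi f_x+\ell_x),\qquad\Psi(1)=\nabla g(x(1)),$$

and put

$$w(t,u,v)=\Psi(t)\big[f(t,x(t),v)-f(t,x(t),u)\big]+\ell(t,x(t),v)-\ell(t,x(t),u).$$

Along a discrete process, define

$$\Psi_N(t)=\Psi_N(t+h)+h[\Psi_N(t+h)f_x+\ell_x],\qquad\Psi_N(1)=\nabla g(x_N(1)).$$

Let $w_N(t,v)$ be given by the formula for $w$, with $\Psi_N(t+h)$, $x_N(t)$, $u_N(t)$ in place of $\Psi(t)$, $x(t)$, $u$.

The adjoint trajectories are $p=-\Psi^*\lambda$ and $p_N=-\Psi_N^*\lambda$. Consequently $H(u)-H(v)$ equals $\langle\lambda,w(t,u,v)\rangle$ in continuous time, and $\langle\lambda,w_N(t,v)\rangle$ in discrete time. None of these quantities is affected by $(a,s)$.

We use three standard facts. The first two follow by linearizing the state equation. The third follows from the Arzelà–Ascoli theorem, since the equations for $x$ and $\Psi$ are affine in $\mu$.

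- **(V1)** Replacing $\mu$ by $\mu+\theta(\mu'-\mu)$ changes the criterion vector by $\theta\int_0^1\sum_{u,v}\mu_u\mu'_v\,w(t,u,v)\,dt+o(\theta)$.
- **(V2)** For fixed $m$, switching a discrete control to values $v_i$ at $m$ distinct mesh points $\tau_i$ changes the criterion vector by $h\sum_iw_N(\tau_i,v_i)+o(h)$, uniformly in all choices.
- **(V3)** If the step controls $u_N$ converge weak* to $\mu$, then the criterion vectors converge, and $x_N\to x$, $\Psi_N\to\Psi$ uniformly. Hence $w_N(\tau_N,v)\to w(t,u,v)$ whenever $\tau_N\to t$ and $u_N(\tau_N)=u$.

**Lemma 2.** If $V$ is differentiable at $a$, then $\lambda=\nabla V(a)$ is a multiplier of every optimal process of $P(a)$.

**Proof of Lemma 2.** Let $\tilde y$ be the criterion vector of such a process in $P(a)$. By (3),

$$\varphi(\tilde y+z)\ge V(a+z)=\varphi(\tilde y)+\langle\lambda,z\rangle+o(|z|),$$

so $\lambda\in\partial\varphi(\tilde y)$. By (4) and (V1),

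$$\int_0^1\sum_{u,v}\mu_u\mu_v'\langle\lambda,w(t,u,v)\rangle\,dt\ge0$$

for every $\mu'$. Concentrating $\mu'(t)$ on a maximizer of $H$ gives the Pontryagin property. Lemma 2 is proved.

The next lemma contains the averaging mechanism. When $N'\gg N$, the parameter $s$ displaces the two discrete problems relative to each other by about $1/N$. This is much more than the size $1/N'$ of $e_{N'}$, and it makes their gradients nearly orthogonal.

**Lemma 3.** Let $Q_N$ be $d\times d$ matrices such that $NQ_N$ converges to an invertible matrix. Then for almost every $(a,s)$,

$$\frac1{L_M}\sum_{N\le M}\frac1N\nabla V_N(a+Q_Ns)\to\nabla V(a).$$

**Proof of Lemma 3.** It suffices to consider $a$ in a fixed open ball. Multiply $V_N$ and $V$ by a smooth compactly supported function equal to $1$ on this ball. For each $(a,s)$ this changes only finitely many terms. We may therefore assume that the functions have a common compact support and that the bounds of Lemma 1 are global.

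Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$, and let $(\cdot,\cdot)$ be the inner product of $L^2(da\,d\nu(s))$. For $F,G\in L^2(\mathbb R^d;\mathbb R^d)$, Plancherel's theorem gives

$$\big(F(a+Qs),G(a+Q's)\big)=\int\langle\widehat F(\xi),\widehat G(\xi)\rangle\,e^{-|(Q-Q')^*\xi|^2/2}\,d\xi .\tag{5}$$

Discarding finitely many indices, we have $2c|\xi|/N\le|Q_N^*\xi|\le C|\xi|/N$ for some $c>0$. Hence there is a constant $K$ such that

$$|(Q_N-Q_{N'})^*\xi|\ge c|\xi|/N\qquad\text{for }N'\ge KN .$$

Decompose $\nabla V_N(a+Q_Ns)=X_N+Y_N+m_N(a)$, where

$$X_N=\nabla e_N(a+Q_Ns),\qquad m_N(a)=\int\nabla V(a+Q_Ns)\,d\nu(s),\qquad Y_N=\nabla V(a+Q_Ns)-m_N(a).$$

At every Lebesgue point of $\nabla V$ we have $m_N(a)\to\nabla V(a)$.

Let $N'\ge KN$. By (5) and Lemma 1,

$$|(X_N,X_{N'})|\le\|\nabla e_N\|_2\,\|e_{N'}\|_2\,\sup_\xi|\xi|e^{-c^2|\xi|^2/(2N^2)}\le C\frac N{N'} .$$

Similarly,

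$$(Y_N,Y_{N'})=\int|\widehat{\nabla V}|^2\,(e^{-\alpha}-e^{-\beta})\,d\xi,$$

where $2\alpha=|(Q_N-Q_{N'})^*\xi|^2$ and $2\beta=|Q_N^*\xi|^2+|Q_{N'}^*\xi|^2$. Both $\alpha$ and $\beta$ are at least $c^2|\xi|^2/(2N^2)$, and $|\alpha-\beta|\le C|\xi|^2/(NN')$. Thus $|e^{-\alpha}-e^{-\beta}|\le CN/N'$, and so $|(Y_N,Y_{N'})|\le CN/N'$.

For $N\le N'<KN$ both estimates remain true with a larger $C$, because the norms are bounded. Consequently, for $Z_N=X_N$ or $Z_N=Y_N$,

$$\Big\|\frac1{L_M}\sum_{N\le M}\frac{Z_N}N\Big\|^2\le\frac C{L_M^2}\sum_{N\le N'\le M}\frac1{N'^2}=\frac C{L_M}.$$

These bounds are summable along $M_j=\lceil e^{j^2}\rceil$, so the means tend to zero almost everywhere along $M_j$. The $Z_N$ are uniformly bounded and $L_{M_{j+1}}/L_{M_j}\to1$. Hence the full sequence of means tends to zero almost everywhere. Lemma 3 is proved.

**Proof of Theorem 2.** Put $b_N=a+Q_Ns$ with $Q_N=I/N$. We use only the property of $Q_N$ assumed in Lemma 3.

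By the theorems of Rademacher and Fubini, almost every $(a,s)$ has the following properties:

- $V$ is differentiable at $a$;
- each $V_N$ is differentiable at $b_N$;
- $\varphi$ is differentiable at every point of each finite set $R_N+b_N$.

Then (3) gives $\nabla\varphi(\bar y_N)=\nabla V_N(b_N)$ for every optimal process. This proves (i), and (ii) follows from Lemmas 2 and 3.

Suppose that (iii) fails. Then along a subsequence there are $\tau_N$ and $v_N$ with $\langle\bar\lambda_N,w_N(\tau_N,v_N)\rangle<-\varepsilon$. Fix $m$. By properness, for large $N$ there are $m$ distinct mesh points within $mh$ of $\tau_N$ at which $\bar u_N$ equals $\bar u_N(\tau_N)$. At these points $w_N(\cdot,v_N)=w_N(\tau_N,v_N)+o(1)$.

Switch the control to $v_N$ at these points. By (V2) and (2), the resulting increment $\Delta_N=O(h)$ of the criterion vector satisfies

$$\langle\lambda,\Delta_N\rangle\le-m\varepsilon h+o(h).$$

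On the other hand, (4) and Lemma 1 give $V(b_N-\Delta_N)-V(b_N)\le2C_0h$, with $C_0$ independent of $m$. Since $b_N=a+O(h)$ and $V$ is differentiable at $a$, we obtain $m\varepsilon\le2C_0$. This is false for large $m$, and Theorem 2 is proved.

**Proof of Corollaries 1 and 2.** In Corollary 1, the $i$th coordinate of $\lambda_N$ is the indicator of the stated event, multiplied by $K$ in case (ii). The assertion is therefore (2).

For Corollary 2, define $R$ and $R_N$ using $x_0=\hat x=0$. For general $(x_0,\hat x)$ the sets of criterion vectors are $R+a$ and $R_N+a+Q_Ns$, where

$$a=e^Ax_0-\hat x,\qquad s=x_0,\qquad Q_N=(I+A/N)^N-e^A .$$

The map $(x_0,\hat x)\mapsto(a,s)$ is a linear bijection, and $NQ_N\to-\frac12A^2e^A$, which is invertible. The quantities $\Psi,\Psi_N,w,w_N$ do not depend on $(x_0,\hat x)$. Hence the proof of Theorem 2 applies unchanged.

## III. Proof of Theorem 3

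Arithmetic means require near-orthogonality also when $N$ and $N'$ are comparable. We obtain it by showing that the error $e_N$, viewed at scale $1/N$, is asymptotically periodic.

As in Lemma 3, cut off $V_N$ and $V$ outside a neighborhood of $\overline\Omega$. For $a\in\Omega$ put

$$W_N(z)=N\,e_N(a+z/N).$$

By Lemma 1 these functions are uniformly bounded and uniformly Lipschitz. Let $\mathcal W(a)$ be the set of their locally uniform limits along subsequences.

**Lemma 4.** Suppose that $a\in\Omega$ and that $V$ is differentiable at $a$. Then there is a lattice $\Gamma\subset\mathbb R^d$ of full rank such that every $W\in\mathcal W(a)$ is $\Gamma$-periodic.

**Proof of Lemma 4.** Let $(x,\mu)$ be the optimal process of $P(a)$, and let $\tilde y$ be its criterion vector. By Lemma 2 its multiplier is $\lambda=\nabla V(a)$. Define

$$D(\gamma)=\sup\{W(z+\gamma)-W(z):W\in\mathcal W(a),\ z\in\mathbb R^d\}.$$

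This function is Lipschitz and subadditive, and $D(0)=0$. It is nonnegative, because $W(z+k\gamma)-W(z)\le kD(\gamma)$ for all $k\in\mathbb N$ and $W$ is bounded.

*Step 1: two bounds on $D$.* Let $\Sigma$ be the set of pairs $(t,u)$ such that $\mu_u$ has positive integral over every neighborhood of $t$. Since $w$ is continuous in $t$, a vector $\lambda'\in\partial\varphi(\tilde y)$ is a multiplier exactly when $\langle\lambda',w\rangle\ge0$ for all $w$ in the bounded set

$$\mathcal N=\{w(t,u,v):(t,u)\in\Sigma,\ v\in U\}.$$

Let $\varphi^\circ$ be Clarke's directional derivative. We claim that

$$D(\gamma)\le\varphi^\circ(\tilde y;\gamma)-\langle\lambda,\gamma\rangle\quad(\gamma\in\mathbb R^d),\qquad D(-w)\le\langle\lambda,w\rangle\quad(w\in\mathcal N).\tag{6}$$

Fix $z$ and a subsequence along which $W_N\to W$. Locally uniformly in $z'$,

$$N\big(V_N(a+z'/N)-V(a)\big)\to W(z')+\langle\lambda,z'\rangle .\tag{7}$$

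Choose controls $u_N$ attaining $V_N(a+z/N)$. By (V3) and Lemma 1, each of their weak* limits is optimal in $P(a)$. By uniqueness, $u_N\to\mu$ weak*, and the criterion vectors, shifted by $a+z/N$, converge to $\tilde y$. Applying (3) with increment $\gamma/N$ and using (7), we obtain

$$W(z+\gamma)-W(z)+\langle\lambda,\gamma\rangle\le\varphi^\circ(\tilde y;\gamma).$$

This is the first bound.

Now let $w=w(t,u,v)\in\mathcal N$. Weak* convergence provides mesh points $\tau_N\to t$ with $u_N(\tau_N)=u$. By (V2) and (V3), switching to $v$ at $\tau_N$ changes the criterion vector by $w/N+o(1/N)$. Then (4) and (7) give $W(z-w)-\langle\lambda,w\rangle\le W(z)$, which is the second bound.

*Step 2: $D$ has many zeros.* Let $Z\subset\mathbb R^{d+1}$ consist of the point $(0,1)$ and the points

$$\big(\gamma,\ \varphi^\circ(\tilde y;\gamma)-\langle\lambda,\gamma\rangle\big),\quad|\gamma|\le1,\qquad\qquad\big(-w,\ \langle\lambda,w\rangle\big),\quad w\in\mathcal N .$$

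Every $(\gamma,c)\in Z$ satisfies $0\le D(\gamma)\le c$ and $|\gamma|\le r_0$, for a fixed $r_0$.

Suppose that $\langle\eta,\gamma\rangle\le\tau c$ for all $(\gamma,c)\in Z$. Then $\tau\ge0$. If $\tau=0$, the first family of points gives $\eta=0$. If $\tau>0$, the two families show that $\lambda+\eta/\tau$ is a multiplier, so again $\eta=0$, by uniqueness. By separation, the closed convex cone generated by $Z$ contains $(e,0)$ for every $e\in\mathbb R^d$.

Fix $e$ and $0<\varepsilon<1$. By Carathéodory's theorem, there are $(\gamma_i,c_i)\in Z$ and $\theta_i\ge0$, $i=1,\dots,d+1$, such that $\sum\theta_i(\gamma_i,c_i)$ lies within $\varepsilon$ of $(e,0)$. The vector $\gamma=\sum\lfloor\theta_i\rfloor\gamma_i$ satisfies

$$|\gamma-e|\le r_1:=(d+1)r_0+1,\qquad D(\gamma)\le\sum\lfloor\theta_i\rfloor c_i\le\varepsilon .$$

Letting $\varepsilon\to0$, we see that $\Lambda=\{D=0\}$ meets every closed ball of radius $r_1$.

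*Step 3: $\Lambda$ contains a lattice.* The set $\Lambda$ is closed, and it is stable under addition. By Step 2 it contains a basis $\gamma_1,\dots,\gamma_d$ of $\mathbb R^d$. It also contains a vector $\gamma_0=-\sum\kappa_j\gamma_j$ with all $\kappa_j>0$, since such vectors form an open cone containing arbitrarily large balls.

By Dirichlet's theorem, there are positive integers $k,k_1,\dots,k_d$ for which all $|k\kappa_j-k_j|$ are as small as we wish. For each $i$, the vector $k\gamma_0+\sum_jk_j\gamma_j-\gamma_i$ then belongs to $\Lambda$ and is arbitrarily close to $-\gamma_i$. Hence $D(\pm\gamma_i)=0$, so each $\gamma_i$ is a period of every $W\in\mathcal W(a)$. Lemma 4 is proved.

**Proof of Theorem 3.** For almost every $(a,s)\in\Omega\times B$ and all sufficiently large $N$,

$$\lambda_N=\nabla e_N(a+s/N)+\nabla V(a+s/N).$$

The second term converges to $\nabla V(a)=\lambda(a)$ in $L^2(\Omega\times\mathbb R^d,da\,d\nu)$, by continuity of translations. It suffices to show that the arithmetic means of the first term tend to zero in this space. Put

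$$c(N,N')=\int_\Omega\int\big\langle\nabla e_N(a+s/N),\nabla e_{N'}(a+s/N')\big\rangle\,d\nu(s)\,da .$$

These numbers are bounded, and the squared norm of the $M$th mean is

$$\int_0^1\int_0^1c(\lceil rM\rceil,\lceil r'M\rceil)\,dr\,dr' .$$

The ratio $r'/r$ is irrational for almost every $(r,r')$. It is therefore enough to prove that $c(N,N')\to0$ along any sequence of pairs with $N\to\infty$ and $\rho_N:=N'/N\to\rho$, where $\rho$ is irrational.

Fix $S>0$. Replace $a$ by $a+(z-s)/N$ in the integral and average over $z\in[0,S]^d$. This translates the domain $\Omega$, and restoring the domain causes an error $o(1)$, by continuity of translations in $L^1$. The two gradients become

$$\nabla W_N(z)\qquad\text{and}\qquad\nabla W_{N'}\big(\rho_Nz+(1-\rho_N)s\big).$$

Let $k_\rho$ be the centered Gaussian density with covariance $(1-\rho)^2I$. Integrating in $s$, we get $c(N,N')=\int_\Omega J_{N,N'}(a)\,da+o(1)$, where

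$$J_{N,N'}(a)=S^{-d}\int_{[0,S]^d}\big\langle\nabla W_N(z),(\nabla k_{\rho_N}*W_{N'})(\rho_Nz)\big\rangle\,dz .$$

The functions $J_{N,N'}$ are bounded independently of $S$.

Fix $a$ as in Lemma 4. From any subsequence we can extract one along which $W_N\to W$ and $W_{N'}\to W'$, with $W,W'\in\mathcal W(a)$. The first factor in $J_{N,N'}$ converges weak*, and the second converges uniformly on the cube. After integration by parts, the limit of $J_{N,N'}(a)$ is

$$-\rho\,S^{-d}\int_{[0,S]^d}W(z)\,G(\rho z)\,dz+O(1/S),\qquad G=\Delta k_\rho*W' .\tag{8}$$

Both $W$ and $G$ are $\Gamma$-periodic, and $G$ has mean zero. If $\xi$ and $\xi'\ne0$ belong to the dual lattice, then $\xi+\rho\xi'\ne0$, because $\rho$ is irrational. Hence the average in (8) tends to zero as $S\to\infty$ when $W$ and $G$ are replaced by their Fejér means of any fixed order. The functions $W$ and $G$ range over bounded, uniformly Lipschitz families, so their Fejér means approximate them uniformly over these families. Thus (8) tends to zero as $S\to\infty$, uniformly in $W,W'\in\mathcal W(a)$.

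We have shown that $\lim_{S\to\infty}\limsup|J_{N,N'}(a)|=0$ for almost every $a\in\Omega$. Fatou's lemma and dominated convergence give $c(N,N')\to0$. Theorem 3 is proved.

## IV. Two Examples

**Example 1. (Averaging can fail at $s=0$)** Take $d=1$, $\varphi(y)=|y|$, $\ell=0$, $U=\{0,1\}^8$, and

$$\dot x_i=u_i\quad(i=1,\dots,8),\qquad\dot z=1-2t,\qquad g(x,z)=\sum_{i=1}^8\beta_i(z)x_i ,$$

with zero initial state. The Euler scheme ends at $z=1/N$ and $x_i=j_i/N$, where the $j_i\in\{0,\dots,N\}$ are arbitrary.

Let $M_k=2^{2^k}$. For $M_k\le N<M_{k+1}$ put $D_N=M_k^8$, so that $N^4<D_N\le N^8$. Set

$$q_{iN}=\lceil D_N/N^i\rceil,\qquad\delta_{iN}=Nq_{iN}/D_N-N^{1-i}\in[0,N^{-3}].$$

Choose a smooth function $\psi$ supported in $[-1/4,1/4]$ with $\psi(0)=1$, and define

$$\beta_i(z)=z^{i-1}+\sum_{N\ge2}\delta_{iN}\,\psi\big(N^2(z-1/N)\big).$$

The terms of the series have disjoint supports and $C^1$ norms $O(1/N)$, so $g$ is $C^1$.

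The discrete values of $g$ are $D_N^{-1}\sum_iq_{iN}j_i$. We have $q_{8N}=1$, $q_{iN}\le Nq_{i+1,N}$, and $Nq_{1N}\ge D_N$. It follows that $R_N$ is contained in $D_N^{-1}\mathbb Z$ and includes every point of this lattice in $[0,1]$.

Let $a\in(-1,0)$ be irrational. In $P(a)$ the criterion is $x_1(1)+a$. Every optimal process uses both values of $u_1$, so the only multiplier is $0$.

In $P_N(a,0)$, the gradient $\lambda_N=\sigma_k\in\{-1,1\}$ is constant for $M_k\le N<M_{k+1}$, since the lattice does not change in this range. The means $A_k=\bar\lambda_{M_k-1}$ therefore satisfy

$$A_{k+1}=\tfrac12(A_k+\sigma_k)+o(1),$$

and they cannot tend to $0$.

**Example 2. (Arithmetic means can diverge on a set of positive measure)** Take $d=2$, $\dot x=u\in\{0,1\}$, $x(0)=0$, $g(x)=(x,0)$, and $\ell=0$. Write $y=(y',y'')$, and similarly for $a$ and $s$. Let $\omega_k=2^{k^2}$, and let $\chi\ge0$ be a nonzero smooth function supported in $[1,2]$. With $K>\max|\chi'|$, put

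$$\varphi(y)=K|y'|+\sum_{k\ge1}\omega_k^{-1}\chi(\omega_k|y'|)\sin(\omega_ky'').$$

The terms of the series have disjoint supports. Thus $\varphi$ is Lipschitz and strictly increasing in $|y'|$.

Let $a'\in(-1,0)$ be irrational. Then $V=0$ near $a$. For large $N$, the discrete optimum has $|y'|=\theta_N/N$, where $\theta_N=\operatorname{dist}(Na'+s',\mathbb Z)$. Hence

$$\lambda_N''=\sum_j\chi(\omega_j\theta_N/N)\cos(\omega_ja''+\omega_js''/N).$$

Average this over $N\le\omega_k$. The terms with $j<k$ vanish for $N>\omega_{k-1}$. The terms with $j>k$ vanish unless $\theta_N\le2\omega_k/\omega_{k+1}$. By Weyl's equidistribution theorem, the mean is

$$\operatorname{Re}\big(c(s'')e^{i\omega_ka''}\big)+o(1),\qquad c(\sigma)=2\int_0^1\int_0^{1/2}\chi(\theta/r)\,e^{i\sigma/r}\,d\theta\,dr .$$

The function $c$ is continuous and $c(0)>0$, so $c\ne0$ on some interval $|s''|<\delta$.

Suppose that the arithmetic means converge on a set $E$ of finite positive measure within $\{-1<a'<0,\ |s''|<\delta\}$. The logarithmic means then have the same limit, which is $0$ almost everywhere on $E$ by Theorem 2. But the Riemann–Lebesgue lemma gives

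$$\int_E\big[\operatorname{Re}\big(c(s'')e^{i\omega_ka''}\big)\big]^2\to\frac12\int_E|c(s'')|^2>0,$$

a contradiction. The arithmetic means therefore diverge almost everywhere in this region.

## References

[1] B. S. Mordukhovich, *Approximation Methods in Problems of Optimization and Control*, Nauka, Moscow, 1988.

[2] B. S. Mordukhovich, I. Shvartsman, The approximate maximum principle in constrained optimal control, *SIAM J. Control Optim.*, 43, 2004, pp. 1037–1062.

[3] B. S. Mordukhovich, I. Shvartsman, Nonsmooth approximate maximum principle in optimal control, *Proc. 50th IEEE CDC-ECC*, Orlando, 2011.

[4] B. S. Mordukhovich, I. Shvartsman, Approximate maximum principle for discrete approximations of optimal control systems with nonsmooth objectives and endpoint constraints, *ESAIM Control Optim. Calc. Var.*, 19, 2013, pp. 811–827.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

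[6] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach, Learning with differentiable perturbed optimizers, *Adv. Neural Inf. Process. Syst.*, 33, 2020.

[7] W. Romeijnders, R. Schultz, M. H. van der Vlerk, W. K. Klein Haneveld, A convex approximation for two-stage mixed-integer recourse models with a uniform error bound, *SIAM J. Optim.*, 26, 2016, pp. 426–447.

[8] R. E. Gomory, On the relation between integer and noninteger solutions to linear programs, *Proc. Natl. Acad. Sci. USA*, 53, 1965, pp. 260–265.

[9] K. Ligthart, Value functions of separable convex integer programs are periodically convex, arXiv:2606.30330, 2026.

[10] Yu. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.*, 120, 2009, pp. 221–259.

[11] S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, *Math. Program.*, 133, 2012, pp. 1–23.

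[12] M. T. Lacey, W. Philipp, A note on the almost sure central limit theorem, *Statist. Probab. Lett.*, 9, 1990, pp. 201–205.
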